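# ℓ₁-norm Regularization for Short-and-sparse Blind Deconvolution: One Isolated Point Source and the Optimal Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li and Ji proved that minimizing $\|x\|_1+\nu\|a\|_2^2$ recovers a non-negative 1D blur kernel when nearly all the mass of the signal lies on well-separated point sources. We show that one such source is enough. If entries of opposite signs do not cancel under the blur, the remaining entries may be arbitrarily dense and large, and every global minimizer still has the true kernel, up to a shift, for an explicit range of $\nu$. This holds for every kernel and in every dimension $d$. Under noise, cancellation and imperfect isolation of relative size $e$, we improve the bound on the correlation error from $e$ to $\min\{e,100k^{\max(2,d)}e^2\}$, where $k$ is the kernel width. We also prove that no estimator improves this rate by more than an absolute constant.

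**Key words.** Blind deconvolution, ℓ₁ regularization, isolated point source, minimax rate

**AMS subject classifications.** 68U10, 94A08

## 1. Introduction

A blurred signal on the grid $G=\mathbb Z_n^d$ is modeled by
$$b=a_0\otimes x_0+\xi,\qquad \|\xi\|_1\le\epsilon, \tag{1.1}$$
where $\otimes$ is circular convolution. In blind deconvolution neither the kernel $a_0$ nor the signal $x_0$ is known, and the main task is to estimate $a_0$. We assume that the kernel is short. With $k\ge2$, $n\ge2k$ and $W=\{0,\dots,k-1\}^d$, it belongs to
$$\Omega=\{a:\ a\ge0,\ \|a\|_1=1,\ \operatorname{supp}a\subseteq W\}.$$

We study the model analyzed for $d=1$ by Wang, Li and Ji [12]:
$$\min_{a\in\Omega,\ x}\ J_\nu(a,x):=\|x\|_1+\nu\|a\|_2^2\quad\text{subject to}\quad\|a\otimes x-b\|_1\le\epsilon. \tag{1.2}$$
Their uniqueness theorem requires every non-zero entry of $x_0$ to be separated from the others. Their stability theorem requires the separated entries to approximate $x_0$ with relative error below $0.21$. We ask how much separation the model really needs, and how accurate it really is.

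**Notations.** We write $S_if[j]=f[j-i]$ for a shift, $\delta_i$ for the unit impulse at $i$, and $1_T$ for the indicator of a set $T$. We put $f^\pm=\max(\pm f,0)$, so that $f=f^+-f^-$. Distances on $G$ are circular $\ell_\infty$ distances. Kernels are compared by their correlation over all shifts,
$$C(a_0,a)=\max_{i\in G}\frac{\langle a_0,S_ia\rangle}{\|a_0\|_2\|a\|_2}.$$
We also use the constants
$$\kappa=\frac{\|a_0\|_\infty}{\|a_0\|_2^2}\ge1,\qquad \mu=\max_{i\ne0}\frac{\langle a_0,S_ia_0\rangle}{\|a_0\|_2^2},\qquad \gamma=\min\{1-\mu,\|a_0\|_2^2\},\qquad K=k^{\max(2,d)}.$$

**Organization.** Sections 1.1–1.3 discuss earlier work, state the results and relate them to region selection. Section 2 proves exact recovery, stability and optimality, in that order. Section 3 concludes.

### 1.1. Related works

When $\nu=0$, models such as (1.2) favor the no-blur pair $(\delta_0,b)$; see Levin et al. [10] and Benichoux et al. [3]. Normalizing the kernel in $\ell_2$ is one remedy [8, 13]. For that normalization, Kuo et al. [9] give an efficient algorithm with exact recovery when the kernel is shift-incoherent and the signal is Bernoulli–Gaussian. Our results allow arbitrary coherence and deterministic signals, but they concern minimizers rather than algorithms.

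The closest work is [12], which contains the strongest guarantees for (1.2) that we know of. It calls a 1D signal *signed $2k$-separable* if its non-zero entries are at least $k$ apart, and those of equal sign are at least $2k$ apart.

- For such a signal, with $\epsilon=0$ and $0<\nu\le\nu_0:=\|x_0\|_1/(2\|a_0\|_2^2)$, the truth is the only minimizer up to a shift [12, Theorem 1.4].
- Let $x_0=y+\Delta$ with $y$ signed $2k$-separable, $\|\Delta\|_1+\epsilon<0.21\|x_0\|_1$ and $\nu=\nu_0$. Then every minimizer satisfies [12, Theorem 1.5]
$$1-C(a_0,a)\le\frac{2\|\Delta\|_1+2\kappa\epsilon}{\|x_0\|_1}. \tag{1.3}$$

The proofs in [12] test the constraint against $a_0\otimes\operatorname{sign}(y)$. Our test vector extends theirs by a term that accounts exactly for the crowded part of the signal. Using the slack of a test vector to localize a solution is standard in non-blind spike recovery [2], where positive spikes are known to need no separation in the noiseless case; see [6].

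The idea that one pure occurrence of a component can identify it comes from separable non-negative matrix factorization [7, 1], and we borrow the word *anchor* from that literature. Its convolutive version, by Degleris and Gillis [5], uses a dedicated algorithm and a rank condition that excludes a single channel. Debarnot and Weiss [4] identify an operator in a known subspace from its response to isolated spikes. These works do not treat the minimizers of (1.2).

### 1.2. Main results

**Definition 1.1.** A point $p\in\operatorname{supp}y$ is an *anchor* of $y$ if every other $q\in\operatorname{supp}y$ satisfies
$$\operatorname{dist}(p,q)\ge\begin{cases}2k-1,& y[p]y[q]>0,\\ k,& y[p]y[q]<0.\end{cases}$$
Let $M^+(y)$ and $M^-(y)$ be the sums of $|y[p]|$ over the positive and the negative anchors, and let $M(y)=M^+(y)+M^-(y)$. The *cancellation* of $y$ is
$$D(y)=\|y\|_1-\|a_0\otimes y\|_1\ge0.$$

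We have $D(y)=0$ whenever entries of opposite signs are at least $k$ apart, and in particular for every $y\ge0$. In a signed $2k$-separable signal, every non-zero entry is an anchor.

**Theorem 1.2 (One anchor with noise-free measurement).** *Let $\epsilon=0$. Suppose that $D(x_0)=0$, that $x_0$ has an anchor, and that*
$$0<\nu\le\frac{\max\{M^+(x_0),M^-(x_0)\}}{\|a_0\|_2^2}.$$
*Then $(a_0,x_0)$ is a global minimizer of (1.2), and the kernel of every global minimizer is a shift of $a_0$. If $d=1$, or if the discrete Fourier transform of $a_0$ has no zero, every global minimizer has the form $(S_ia_0,S_{-i}x_0)$.*

Since $\max\{M^+,M^-\}\ge M/2$, this contains [12, Theorem 1.4]. The anchor may carry an arbitrarily small share of $\|x_0\|_1$, and the model is not told where it is. Examples 2.2–2.4 show that the distances $2k-1$ and $k$ and the upper limit on $\nu$ cannot be improved in general.

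Our main theorem allows noise, cancellation and imperfect anchors.

**Theorem 1.3 (Approximate anchors with noisy measurement).** *Let $b$ satisfy (1.1). Write $x_0=y+\Delta$, where $y$ has an anchor, and suppose that*
$$0<\Lambda:=2\nu\|a_0\|_2^2\le M(y)+\|\Delta\|_1.$$
*Let $(a,x)$ be feasible for (1.2) with $J_\nu(a,x)\le J_\nu(a_0,x_0)+\tau$, where $\tau\ge0$. In particular, any global minimizer qualifies with $\tau=0$. Put*
$$E=D(y)+2\|\Delta\|_1+2\kappa\epsilon+\tau,\qquad e=E/\Lambda.$$
*Then*
$$1-C(a_0,a)\le\min\Big\{e,\frac{100e^2}{\gamma}\Big\}\le\min\{e,\,100Ke^2\}. \tag{1.4}$$

If $y$ is signed $2k$-separable, $\nu=\nu_0$ and $\tau=0$, then the hypotheses hold and $e$ is exactly the right side of (1.3). So Theorem 1.3 contains [12, Theorem 1.5], and even in that setting it improves the order from $e$ to $e^2$. It also applies to an interval of values of $\nu$. Crowded entries that stay away from the anchors can be kept in $y$, where they contribute only their cancellation.

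To state optimality, let $\mathcal K_\epsilon$ be the set of triples $(a_0,x_0,\xi)$ with
$$a_0\in\Omega,\quad \kappa\le2,\quad x_0\ge0,\quad M(x_0)\ge1,\quad \|\xi\|_1\le\epsilon.$$

**Theorem 1.4 (Minimax rate).** *For $n\ge4k$ and $0<\epsilon\le1$,*
$$\frac{\min\{\epsilon,K\epsilon^2\}}{1152}\le\inf_{\hat a}\sup_{\mathcal K_\epsilon}\big(1-C(a_0,\hat a(b))\big)\le3600\min\{\epsilon,K\epsilon^2\},$$
*where the infimum is over all maps from measurements to $\Omega$. The upper bound holds for any solution of*
$$\min_{a\in\Omega,\ x\ge0}\|a\|_2\quad\text{subject to}\quad\|a\otimes x-b\|_1\le\epsilon. \tag{1.5}$$

Problem (1.5) has no regularization parameter.

**Remark 1.5.** Let $d=1$ and $x_0\ge0$, with each entry non-zero independently with probability $\alpha\in(0,1)$. The midpoint of an interval of length $4k-3$ is an anchor with probability $\alpha(1-\alpha)^{4k-4}$, and disjoint intervals are independent. For fixed $k$ and $\alpha$, the signal therefore meets the conditions of Theorem 1.2 with probability tending to $1$ as $n\to\infty$. The probability that it is signed $2k$-separable tends to $0$.

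### 1.3. Consequences for region selection

The selector of [12] prefers regions whose $\ell_1$ norm changes little under a further blur. This change is zero for every non-negative signal, however crowded, so it does not measure separation between entries of equal sign. Theorem 1.3 shows that most of this separation is unnecessary. It suggests looking for regions whose cancellation is small relative to their anchor mass.

## 2. Main body

All the upper bounds use one test vector, which we construct first.

Call a translate of $W$ a *block*. The blocks $i+W$ and $j+W$ meet exactly when $\operatorname{dist}(i,j)\le k-1$. Let $p$ be an anchor of $y$, let $q\ne p$ lie in $\operatorname{supp}y$, and let $B$ be any block. Definition 1.1 gives two facts:

- **(F1)** The blocks $p+B$ and $q+B$ are disjoint.
- **(F2)** If $y[p]y[q]>0$, no block meets both $p+B$ and $q+B$.

Let $(a,x)$ be feasible. Replacing it by $(S_ja,S_{-j}x)$ changes neither $a\otimes x$, $J_\nu$ nor $C:=C(a_0,a)$. We therefore assume that
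$$A:=\max_i\langle a_0,S_ia\rangle=\langle a_0,a\rangle>0.$$
The shifted kernel $a$ is supported in a block $W'$ that meets $W$. Put
$$t=\frac{\|a\|_2}{\|a_0\|_2},\qquad r=\frac{\|a_0\|_2^2}{A}=\frac1{Ct},\qquad R=\max\{1,r\}.$$
Since $t^3-3t+2=(t-1)^2(t+2)\ge0$, we have
$$\frac{3-t^2}{2}\le\frac1t=Cr. \tag{2.1}$$

For a sign $\sigma\in\{+,-\}$, let $P^\sigma$ be the set of anchors of $y$ of that sign, and let $P=P^+\cup P^-$. Let $y'$ be $y$ with its anchors set to zero. Define
$$T^\sigma=\{j:\sigma(a_0\otimes y')[j]>0\},\qquad \eta^\sigma=1_{T^\sigma}+\frac1A\sum_{p\in P^\sigma}S_pa_0,\qquad g^\sigma(i)=\langle\eta^\sigma,S_ia\rangle.$$
The test vector is $\eta=\eta^+-\eta^-$. For an anchor $p$, let $N_p$ be the set of $i$ such that $i+W'$ meets $p+W$. We abbreviate $M^\sigma(y)$, $M(y)$ and $D(y)$ to $M^\sigma$, $M$ and $D$.

**Lemma 2.1.** *For each sign $\sigma$, the following hold.*

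*(i) The sets $N_p$ with $p\in P^\sigma$ are disjoint. On such a set, $g^\sigma(i)=\langle S_pa_0,S_ia\rangle/A$. Outside their union, $g^\sigma(i)=\langle1_{T^\sigma},S_ia\rangle$. In particular $0\le g^\sigma\le1$.*

*(ii) $|\langle\eta,S_ia_0\rangle|\le R$ for all $i$, and $\|\eta\|_\infty\le\kappa R$.*

*(iii) $\sigma\langle\eta^\sigma,a_0\otimes y\rangle=\|(a_0\otimes y)^\sigma\|_1+M^\sigma(r-1)$.*

*Proof.* Because $a_0\ge0$, the set $T^\sigma$ is covered by the blocks $q+W$ with $\sigma y'[q]>0$. By (F2), a block that meets $p+W$ for some $p\in P^\sigma$ meets neither $T^\sigma$ nor $p'+W$ for any other $p'\in P^\sigma$. This proves (i).

The same argument gives $0\le\langle\eta^\sigma,S_ia_0\rangle\le R$. By (F1), the sets $T^+$, $T^-$ and $p+W$ $(p\in P)$ are pairwise disjoint. Hence $\|\eta\|_\infty\le\max\{1,\kappa r\}\le\kappa R$, and (ii) follows.

Finally, $a_0\otimes y$ equals $y[p]S_pa_0$ on each anchor block $p+W$, and equals $a_0\otimes y'$ elsewhere. The set $T^\sigma$ contributes equally to $\sigma\langle\eta^\sigma,a_0\otimes y\rangle$ and to $\|(a_0\otimes y)^\sigma\|_1$. An anchor $p\in P^\sigma$ contributes $r|y[p]|$ to the first and $|y[p]|$ to the second. This proves (iii). ∎

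### 2.1. Model (1.2) with one anchor and no noise

*Proof of Theorem 1.2.* Take $y=x_0$. By symmetry assume $M^+\ge M^-$, so that $M^+>0$.

Convolution with a kernel preserves sums. Since $\|b\|_1=\|x_0\|_1$, we get $\|b^+\|_1=\|x_0^+\|_1$. For any feasible $(a,x)$, Lemma 2.1 gives
$$\|x^+\|_1\ge\sum_ix[i]g^+(i)=\langle\eta^+,b\rangle=\|x_0^+\|_1+M^+(r-1).$$
The signals $x$ and $x_0$ have the same sum, so
$$\|x\|_1-\|x_0\|_1=2(\|x^+\|_1-\|x_0^+\|_1)\ge2M^+(r-1).$$

Suppose that $J_\nu(a,x)\le J_\nu(a_0,x_0)$. Young's inequality gives $\|x\|_1\ge\|b\|_1=\|x_0\|_1$, and hence $t\le1$. Therefore
$$2M^+(r-1)\le\nu\|a_0\|_2^2(1-t^2)\le M^+(1-t^2).$$
By (2.1), $r\le(3-t^2)/2\le Cr$, so $C=1$. The aligned kernel $a$ is thus proportional to $a_0$, and equal to it because both sum to one. It follows that $\|x\|_1=\|x_0\|_1$ and that the two objective values agree. This proves the first assertion.

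It remains to show that $x=x_0$. This is immediate if the Fourier transform of $a_0$ has no zero, so let $d=1$. We have $a_0\otimes x^\sigma\ge b^\sigma$ pointwise and $\|x\|_1=\|b\|_1$, and the same holds for $x_0$. Hence
$$a_0\otimes x^\sigma=b^\sigma=a_0\otimes x_0^\sigma\qquad\text{for both signs.}$$

Take $p\in P^+$. By (F1), $b^-$ vanishes on $p+W$. By (F2), $b^+$ vanishes at $p+k,\dots,p+2k-2$. So each $b^\sigma$ vanishes on an interval $I$ of $k-1$ indices. Let $l=\min\operatorname{supp}a_0$. Every non-negative solution $z$ of $a_0\otimes z=b^\sigma$ vanishes on $I-l$. The recursion
$$a_0[l]\,z[j-l]=b^\sigma[j]-\sum_{l<m<k}a_0[m]\,z[j-m]$$
then determines all of $z$. Thus $x^\sigma=x_0^\sigma$. ∎

In the following examples $d=1$ and $n\ge6k$. We write $1=\delta_0$ and $w=\delta_{k-1}$, and products denote convolutions.

**Example 2.2 (The distance $2k-1$ is necessary).** The identity
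$$(2+w)(2+w+w^3)=(1+w)(4+w^2+w^3)$$
shows that the pairs
$$a_0=\tfrac13(2+w),\quad x_0=3(2+w+w^3)\qquad\text{and}\qquad a=\tfrac12(1+w),\quad x=2(4+w^2+w^3)$$
give the same measurement. Here $x_0\ge0$, and its last entry is at distance $2k-2$ from the rest. But $\|x\|_1=\|x_0\|_1=12$ and $\|a\|_2^2=\frac12<\frac59=\|a_0\|_2^2$. So the truth is not a minimizer for any $\nu>0$.

**Example 2.3 (Opposite signs at distance $k-1$).** Let $a_0=\frac12(1+w)$ and $x_0=2(1-w)+\delta_{3k}$. The point $3k$ is an anchor, and the range in Theorem 1.2 would be $\nu\le2$. Throughout this range, the no-blur pair costs $3+\nu$, which is less than the true cost $5+\nu/2$.

**Example 2.4 (The limit on $\nu$ is sharp).** Let $a_0=\delta_0$ and $x_0=\delta_0+m\delta_{3k}+s\delta_{3k+1}$ with $m,s>0$. Theorem 1.2 applies for $\nu\le1$. For small $h>0$, the kernel $a=(1-h)\delta_0+h\delta_1$ is invertible, and $a\otimes x=x_0$ has the solution
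$$x=x_0+h(x_0-S_1x_0)+O(h^2).$$
Then $\|x^-\|_1=h(1+s)+O(h^2)$, so
$$J_\nu(a,x)-J_\nu(a_0,x_0)=2h(1+s-\nu)+O(h^2).$$
For any $\nu>1$, the truth is not a minimizer once $s<\nu-1$, however large $m$ is.

### 2.2. Model (1.2) with approximate anchors and noise

Assume the hypotheses of Theorem 1.3. By feasibility,
$$\zeta:=a\otimes x-a_0\otimes y=a_0\otimes\Delta+z\quad\text{for some $z$ with }\|z\|_1\le2\epsilon.$$
In particular $\|\zeta\|_1\le E$. Define the *slack*
$$\Gamma:=\|x\|_1-\langle\eta,a\otimes x\rangle=\sum_\sigma\sum_ix^\sigma[i]\big(1-g^\sigma(i)+g^{-\sigma}(i)\big). \tag{2.2}$$
Every term in this sum is non-negative.

The first lemma gives the linear bound and shows that the slack is small. The next two turn small slack into the quadratic bound.

**Lemma 2.5.** *We have $C\ge1-e$. If $e\le1/100$, then also*
$$\tfrac12\le t\le1.01,\qquad E\le1.01\,eM,\qquad \Gamma\le2.01\,eM.$$

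*Proof.* We may assume $e<1$. The bound on $J_\nu(a,x)$ gives
$$\|x\|_1\le\|y\|_1+\|\Delta\|_1+\tau+\tfrac\Lambda2(1-t^2). \tag{2.3}$$
Young's inequality gives $\|x\|_1\ge\|a\otimes x\|_1\ge\|y\|_1-D-\|\Delta\|_1-2\epsilon$. Together these yield $t^2\le1+2e$, and so $t\le1+e$.

By Lemma 2.1(ii) and (iii),
$$\langle\eta,a\otimes x\rangle\ge\|y\|_1-D+M(r-1)-R(\|\Delta\|_1+2\kappa\epsilon).$$
Subtracting this from (2.3), we obtain
$$\Gamma\le E+(R-1)(\|\Delta\|_1+2\kappa\epsilon)-M(r-1)+\tfrac\Lambda2(1-t^2). \tag{2.4}$$

*Case 1: $r\le1$.* Both $C$ and $r$ are at most $1$, and $Cr=1/t\ge1-e$. Hence $C\ge1-e$, $r\ge1-e$ and $t\ge1$. By (2.4), $\Gamma\le E+eM$.

*Case 2: $r>1$.* The hypothesis on $\Lambda$ gives $M-\|\Delta\|_1-2\kappa\epsilon\ge\Lambda-E$. So (2.4) and (2.1) yield
$$0\le\frac\Gamma\Lambda\le\frac{3-t^2}2-(1-e)r\le r(C-1+e).$$
Hence $C\ge1-e$, $r\le\frac3{2(1-e)}$ and $\Gamma\le rE$. Also $t\ge1/r\ge\frac23(1-e)$.

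In both cases $M\ge\Lambda-\|\Delta\|_1\ge\Lambda(1-e/2)$. For $e\le1/100$ this gives $E\le1.01\,eM$, and the remaining claims follow. ∎

**Lemma 2.6.** *We have $\gamma\ge1/K$. If $e\le\gamma/100$, then $L:=\frac{5\|a\|_2}{2\sqrt\gamma}$ satisfies $L\ge1$, and*
$$\|S_ia-S_pa\|_2\le L\,(1-g^\sigma(i))\qquad\text{for all }p\in P^\sigma,\ i\in N_p. \tag{2.5}$$

*Proof.* Fix $j\ne0$. Since $n\ge2k$, steps of size $j$ split $W$ into paths of at most $k$ points. The adjacency matrix of such a path has norm at most $2\cos\frac\pi{k+1}$. Hence
$$1-\mu\ge1-\cos\frac\pi{k+1}\ge k^{-2}.$$
Also $\|a_0\|_2^2\ge k^{-d}$ by Cauchy–Schwarz. Thus $\gamma\ge1/K$.

Now let $e\le\gamma/100$, which implies $e\le1/100$. Since $\sqrt\gamma\le\|a_0\|_2$, Lemma 2.5 gives $L\ge5t/2\ge1$. Put $u=a_0/\|a_0\|_2$ and $v=a/\|a\|_2$. By the same lemma,
$$\|u-v\|_2=\sqrt{2(1-C)}\le0.1\sqrt{2\gamma}.$$
For $j\ne0$, the distance $d_j=\|v-S_jv\|_2$ therefore satisfies
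$$d_j\ge\|u-S_ju\|_2-2\|u-v\|_2\ge0.8\sqrt{2\gamma}.$$
Using $\langle u,S_jv\rangle\le\langle u,v\rangle=C\le1$ and $\langle v,v-S_jv\rangle=d_j^2/2$, we get
$$1-\frac{\langle a_0,S_ja\rangle}A=\frac{\langle u,v-S_jv\rangle}{C}\ge\frac{d_j^2}2-\|u-v\|_2\,d_j\ge0.3\sqrt{2\gamma}\,d_j\ge0.4\sqrt\gamma\,d_j.$$
Taking $j=i-p$ and applying Lemma 2.1(i) gives (2.5) for $i\ne p$. For $i=p$, both sides vanish. ∎

**Lemma 2.7.** *If $e\le\gamma/100$, then $M\|a_0\|_2\sqrt{1-C^2}\le2L\Gamma+2E$.*

*Proof.* For $p\in P^\sigma$, we collect the mass of $x^\sigma$ near $p$ and move it to $p$. Define
$$x_p=x^\sigma1_{N_p},\qquad \rho_p=a\otimes x_p-\|x_p\|_1S_pa,\qquad f_p=\|x_p\|_1S_pa-|y[p]|\,S_pa_0.$$
The distance from $a_0$ to the line spanned by $a$ is $\|a_0\|_2\sqrt{1-C^2}$. Hence
$$M\|a_0\|_2\sqrt{1-C^2}\le\sum_{p\in P}\|f_p\|_2. \tag{2.6}$$

*Step 1: a pointwise bound.* Let $p\in P^+$. By definition,
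$$f_p+\rho_p+y[p]S_pa_0=a\otimes x_p\le a\otimes x^+. \tag{2.7}$$

Suppose that $f_p[j]<0$. Then $j\in p+W$. At such a point,
$$a\otimes x_p=a\otimes x^+\ge a\otimes x=y[p]S_pa_0+\zeta,$$
by the definition of $N_p$ and (F1). So $|f_p|\le|\rho_p|+|\zeta|$ at $j$.

Suppose that $f_p[j]>0$. Then $j\in p+W'$, and (2.7) gives $f_p\le|\rho_p|+a\otimes x^+$ at $j$. There is also a second bound. The block $p+W'$ meets $p+W$, so by (F2) it meets no block $q+W$ with $q\ne p$ and $y[q]>0$. Thus $a_0\otimes y\le y[p]S_pa_0$ at $j$. Substituting $a\otimes x^+=a\otimes x^-+a_0\otimes y+\zeta$ in (2.7) gives $f_p\le|\rho_p|+|\zeta|+a\otimes x^-$ at $j$.

We use the first of these two bounds on $T^-$ and the second outside $T^-$. Altogether,
$$|f_p|\le|\rho_p|+1_{(p+W')\cap T^-}(a\otimes x^+)+1_{(p+W')\setminus T^-}(a\otimes x^-)+1_{(p+W)\cup(p+W')}|\zeta|. \tag{2.8}$$

*Step 2: summation.* We sum the $\ell_2$ norms of the terms of (2.8) over $p\in P^+$.

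For the first term, $\rho_p=\sum_{i\in N_p}x^+[i](S_ia-S_pa)$. By (2.5) and the disjointness of the $N_p$, its total is at most
$$L\sum_ix^+[i](1-g^+(i)).$$

For the second term, the blocks $p+W'$ are disjoint and $\|\cdot\|_2\le\|\cdot\|_1$. Its total is at most
$$\sum_ix^+[i]\langle1_{T^-},S_ia\rangle\le\sum_ix^+[i]\,g^-(i).$$

The total of the third term is at most $\sum_ix^-[i]\sum_{p\in P^+}\|1_{(p+W')\setminus T^-}S_ia\|_2$. By (F2), at most one $p$ contributes for each $i$. There are two possibilities.

- If $i\in N_q$ for some $q\in P^-$, then $S_qa$ vanishes on $p+W'$ by (F1). The inner norm is at most $\|S_ia-S_qa\|_2\le L(1-g^-(i))$.
- Otherwise, the inner norm is at most $\|1_{G\setminus T^-}S_ia\|_1=1-g^-(i)$, by Lemma 2.1(i).

Since $L\ge1$, this total is at most $L\sum_ix^-[i](1-g^-(i))$.

The same estimates hold for $P^-$ with the signs exchanged. By (2.2), the first three terms contribute at most $2L\Gamma$ over all of $P$. By (F1), the blocks $p+W$ $(p\in P)$ are disjoint, and so are the blocks $p+W'$. The fourth term therefore contributes at most $2\|\zeta\|_1\le2E$. Now apply (2.6). ∎

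*Proof of Theorem 1.3.* Lemma 2.5 gives $1-C\le e$. If $e>\gamma/100$, then $e\le100e^2/\gamma$ and the first inequality of (1.4) holds. If $e\le\gamma/100$, Lemmas 2.5 and 2.7 give
$$\sqrt{1-C^2}\le\frac{5t}{\sqrt\gamma}\cdot2.01e+\frac{2.02e}{\|a_0\|_2}\le\frac{13e}{\sqrt\gamma}.$$
Since $1+C\ge1.99$, we obtain $1-C\le169e^2/(1.99\gamma)\le100e^2/\gamma$. The second inequality of (1.4) follows from $\gamma\ge1/K$. ∎

### 2.3. Optimality of the error rate

*Proof of Theorem 1.4.* **Upper bound.** Let $(a,x)$ solve (1.5). The truth is feasible, so $\|a\|_2\le\|a_0\|_2$. Both $x$ and $x_0$ are non-negative, so comparing sums gives $\|x\|_1\le\|x_0\|_1+2\epsilon$. Apply Theorem 1.3 with $y=x_0$, $\Lambda=1$ and $\tau=2\epsilon$. Then $e=2\kappa\epsilon+2\epsilon\le6\epsilon$, which gives the upper bound.

**Lower bound.** We use the standard two-point argument. The function $\arccos C$ is the angle modulo shifts, so it satisfies the triangle inequality. Suppose that two triples in $\mathcal K_\epsilon$, with kernels $a_0$ and $a_1$, give the same $b$. Put $\theta=\arccos C(a_0,a_1)$. On one of the two triples, any estimator has error at least
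$$1-\cos\frac\theta2\ge\frac{\sin^2\theta}8. \tag{2.9}$$
We construct two such pairs.

*First pair: two candidates for the anchor.* All signals here lie on the first coordinate axis. Put
$$\ell=\min\{\lfloor k/2\rfloor,\lfloor\epsilon^{-1/2}\rfloor\},\qquad s=\epsilon\ell^2/4\le1/4.$$
Let $U$ be the uniform kernel on $\{0,\dots,\ell-1\}$, and define
$$h_\pm=(1-s)\delta_0+s\delta_{\pm1},\qquad a_0=U\otimes U,\qquad a_1=a_0\otimes h_+,\qquad b=a_0+S_{2k}a_1.$$
Both kernels are supported in $\{0,\dots,2\ell-1\}$ and bounded by $1/\ell$. So they lie in $\Omega$, their squared $\ell_2$ norms lie in $[1/(2\ell),1/\ell]$, and both have $\kappa\le2$.

The measurement has two explanations:
$$b=a_0\otimes(\delta_0+S_{2k}h_+)=a_1\otimes(h_-+\delta_{2k})+\xi,\qquad \xi=-s(1-s)(\delta_1-2\delta_0+\delta_{-1})\otimes a_0.$$
Since $n\ge4k$, the first signal has a unit anchor at $0$, and the second has one at $2k$. The identity $(\delta_0-\delta_1)\otimes U=(\delta_0-\delta_\ell)/\ell$ gives $\|\xi\|_1\le4s/\ell^2=\epsilon$. Thus both triples are in $\mathcal K_\epsilon$.

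The same identity gives $\|a_0-S_1a_0\|_2^2=2/\ell^3$. Therefore
$$\beta:=1-\frac{\langle a_0,S_1a_0\rangle}{\|a_0\|_2^2}\in[\ell^{-2},1].$$
The autocorrelation of $a_0$ is a centered fourfold convolution of $U$, so it is symmetric and unimodal. As $s\le1/2$, the maximum defining $C(a_0,a_1)$ occurs at shift zero. This gives
$$\cos\theta=\frac{1-s\beta}{\sqrt{1-2s(1-s)\beta}},\qquad \sin^2\theta=\frac{s^2\beta(2-\beta)}{1-2s(1-s)\beta}\ge\frac{s^2}{\ell^2}=\frac{\epsilon^2\ell^2}{16}.$$
Since $\ell\ge\frac13\min\{k,\epsilon^{-1/2}\}$, we conclude that $\sin^2\theta\ge\min\{\epsilon,k^2\epsilon^2\}/144$.

*Second pair: concentrated noise.* Let $N=\min\{k^d,\lfloor2/\epsilon\rfloor\}\ge2$. Let $a_0$ be uniform on $N$ points of $W$, two of which are $i$ and $j$. Put $a_1=a_0+\frac\epsilon2(\delta_i-\delta_j)$.

Since $\epsilon/2\le1/N$, both kernels lie in $\Omega$ and are bounded by $2/N$. Their squared norms lie in $[1/N,2/N]$, and both have $\kappa\le2$. With the signal $\delta_0$, both explain $b=a_0$ with noise at most $\epsilon$.

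Every shift satisfies $\langle a_0,S_ma_1\rangle\le1/N$, with equality at $m=0$. Also $\|a_1\|_2^2=1/N+\epsilon^2/2$. Hence
$$\sin^2\theta=\frac{N\epsilon^2/2}{1+N\epsilon^2/2}\ge\frac{N\epsilon^2}4\ge\frac{\min\{\epsilon,k^d\epsilon^2\}}4.$$

Apply (2.9) to the first pair if $d\le2$ and to the second if $d>2$. ∎

**Remark 2.8.** These pairs also show that the last bound in (1.4) is sharp for the minimizers of (1.2), up to an absolute constant. Take $\nu=\ell/2$ for the first pair and $\nu=N/4$ for the second. Both truths then satisfy Theorem 1.3 with $\frac12\le\Lambda\le1$ and $2\epsilon\le e\le8\epsilon$, and (2.9) applies to every minimizer. The first pair uses adjacent spikes, so we do not claim that the factor $k^2$ is optimal on the smaller class of signed $2k$-separable signals.

## 3. Conclusion

In the absence of cancellation, model (1.2) identifies the kernel from one isolated point source, however crowded the rest of the signal is. Under perturbations of relative size $e$, its worst-case correlation error has order $\min\{e,k^{\max(2,d)}e^2\}$, and no estimator does better.

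Two questions remain open. We give no efficient algorithm that is guaranteed to reach the required objective value. Also, our anchors are points, so images whose only isolated features are extended edges need a different argument.
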